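# Dynamic Facility Location with Non-Uniform Demands: Tight Recourse Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya et al. (2026) maintain a constant-approximate facility location solution with logarithmic recourse, for non-uniform opening costs and unit-demand clients. We show that this guarantee cannot be extended to non-uniform *demands*, and we determine what replaces it. For every constant $\gamma\ge1$, the optimal recourse of a $\gamma$-approximation with at most $n$ clients is $\Theta(n^{1/\lfloor\gamma\rfloor})$ amortized, and $\Theta(n^{1/\lfloor(\gamma+1)/2\rfloor})$ in the worst case against an adaptive adversary. The lower bounds hold on a line with $O(1)$ facilities of equal cost. The matching algorithms take exponential time. For large non-integer $\gamma$ and polynomially bounded Euclidean inputs, we also attain both bounds efficiently, up to polylogarithmic factors. It follows that, with $m$ facilities and large $\gamma$, the optimal amortized time for explicitly maintaining a solution on such inputs is $(m+n)^{1/\gamma+O(1/\gamma^2)}$, up to a polynomial in the dimension. All our lower bounds are unconditional.

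## 1. Introduction

A facility location instance carries two kinds of weights. Each facility has an opening cost, and each client has a demand that multiplies its distance to the facility serving it. Demands arise whenever a client stands for a population, a volume of traffic or a point of a weighted summary. In the static setting they are harmless: the primal-dual algorithm of Jain & Vazirani (2001), for example, handles them with no loss.

In the dynamic setting, one also wants few clients to be reassigned after each update. Non-uniform opening costs are compatible with this goal (Guo et al., 2020; Bhattacharya et al., 2022). Most recently, Bhattacharya et al. (2026) gave, for every large constant $\gamma$, a $\gamma$-approximation in $\mathbb R^d$ with $O(\log m)$ amortized recourse and $\mathrm{poly}(d)\cdot(m+n)^{O(1/\gamma)}$ amortized update time. All these results assume unit demands.

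We determine how much of that theorem survives without this assumption. The recourse must become polynomial. The update time survives, and becomes provably optimal in form.

**Problem Definition.** A fixed set $F$ of $m$ facilities lies in a metric space, and facility $i$ costs $f_i>0$ to open. The client set $D$ is initially empty. Each *update* inserts a new client $j$ with demand $w_j>0$, or deletes a client. The algorithm knows an upper bound $n$ on $|D|$. A solution consists of a set $F^\star\subseteq F$ of open facilities and an assignment $\sigma:D\to F^\star$. Its cost is
$$\sum_{i\in F^\star}f_i+\sum_{j\in D}w_j\cdot\mathrm{dist}(\sigma(j),j).$$
It is *$\gamma$-approximate* if it costs at most $\gamma$ times the optimum $\mathrm{Opt}(D)$.

Following Bhattacharya et al. (2026), the *recourse* counts client reassignments plus facility openings and closings. The assignment is maintained explicitly, so each reassignment takes $\Omega(1)$ time. Our lower bounds count reassignments only.

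An input is *polynomially bounded* if all opening costs, demands and client–facility distances lie between $1/\mathrm{poly}(m+n)$ and $\mathrm{poly}(m+n)$. Hidden multiplicative constants may depend on $\gamma$, and $\tilde O$ hides factors polylogarithmic in $m+n$.

**Our Results.** We find the optimal recourse, up to a constant factor, for every constant approximation ratio.

**Theorem 1.1.** *For every constant $\gamma\ge1$, the optimal amortized recourse of a $\gamma$-approximate algorithm with non-uniform demands is $\Theta(n^{1/\lfloor\gamma\rfloor})$. The lower bound holds even for randomized algorithms that know the update sequence in advance.*

**Theorem 1.2.** *For every constant $\gamma\ge1$, the optimal worst-case recourse of a $\gamma$-approximate algorithm with non-uniform demands, against an adaptive adversary, is $\Theta(n^{1/\lfloor(\gamma+1)/2\rfloor})$. The lower bound uses only insertions.*

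Both lower bounds hold on the real line, with $O(1)$ facilities of cost 1 and demands within a factor $O(n)$ of each other. Both upper bounds are deterministic and hold for all metrics and demands, but take exponential time. The first few values are as follows.

| $\gamma$ | $[1,2)$ | $[2,3)$ | $[3,4)$ | $[4,5)$ | $[5,6)$ |
|---|---|---|---|---|---|
| Amortized | $n$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ |
| Worst-case | $n$ | $n$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/3}$ |

Amortized and worst-case recourse are thus polynomially separated for every $\gamma\ge2$. In Euclidean spaces, we attain the same exponents efficiently.

**Theorem 1.3.** *Let $\gamma$ be a sufficiently large non-integer constant. For polynomially bounded inputs in $\mathbb R^d$, there are randomized $\gamma$-approximate algorithms with*

1. *$\tilde O(n^{1/k})$ amortized recourse, where $k=\lfloor\gamma\rfloor$;*
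2. *$\tilde O(n^{1/k})$ worst-case recourse, where $k=\lfloor(\gamma+1)/2\rfloor$.*

*Each has amortized update time $\mathrm{poly}(d)\cdot n^{1/k}\cdot(m+n)^{O(1/\gamma^2)}$ and preprocessing time $\mathrm{poly}(d)\cdot m\cdot(m+n)^{O(1/\gamma^2)}$. The guarantees hold with high probability (whp) over polynomially many updates chosen by an adaptive adversary.*

**Remarks.** Bhattacharya et al. (2026) attribute their update time to the current limits of locality-sensitive hashing. With demands, Theorem 1.1 forces update time $\Omega((m+n)^{1/\gamma})$ even for $d=1$. Theorem 1.3, applied with $\gamma-1/2$ if $\gamma$ is an integer, matches this exponent up to an additive $O(1/\gamma^2)$.

If all demands lie in $[1,W]$, our amortized lower bound is $\Omega(\min\{n,W\}^{1/\lfloor\gamma\rfloor})$ (Lemma 2.2). Conversely, one can run the algorithm of Bhattacharya et al. (2026) on $\lceil w_j\rceil$ copies of each client $j$, and assign $j$ to the nearest facility serving a copy. This loses a factor 2 in cost and $O(W)$ in recourse. So a constant ratio with polylogarithmic recourse extends to polylogarithmic $W$, and no further. We make no claim about the optimal recourse for unit demands.

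**Some Relevant Prior Work.** For unit demands in general metrics, Guo et al. (2020) obtain a constant ratio with logarithmic recourse under insertions, and Bhattacharya et al. (2022) do so under insertions and deletions. Other works bound only the changes to the set of centers (Bhattacharya et al., 2024; Fan, 2026). In that measure weights need not be an obstacle: the $k$-median algorithm of Fan (2026) processes weighted points with polylogarithmic worst-case recourse.

Fotakis (2008) proved an $\Omega(\log n/\log\log n)$ lower bound on the ratio when no recourse is allowed. Buchbinder et al. (2025) proved a logarithmic lower bound on facility recourse relative to the best offline algorithm. We know of no earlier polynomial recourse lower bound for arbitrary constant ratios in uncapacitated metric facility location with fixed facilities. The closest result in form is an offline $n^{\Omega(1/\gamma)}$ bound for fully dynamic load balancing (Krishnaswamy et al., 2023).

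### 1.1. Our Technical Contributions

Our lower bounds borrow the nested geometry of Fotakis (2008). Clients sit on one root-to-leaf path of a tree, and the total demand grows towards the leaf. With unit demands, the deep clients are therefore the numerous ones, and their insertions pay for moving everybody else. Demands let us reverse the counts: we put many light clients near the root and a few heavy ones near the leaf. A $\gamma$-approximation can afford only $\lfloor\gamma\rfloor$ facilities, so some large, long-lived group must keep following a small, short-lived one. For the worst-case bound, the adversary also exploits the fact that a large group occupies *two* facilities while it is being moved.

Our algorithms rebuild $k$ layers at geometrically spaced periods, as in Bentley & Saxe (1980), and spread out the changes, as in Overmars & van Leeuwen (1981). The obstacle is that deleting one heavy client can make the solution of a whole layer far too expensive. We therefore solve each layer *with outliers* (Charikar et al., 2001) and pass the outliers to faster layers. The remaining solution stays cheap under any deletions that can occur during its lifetime.

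A constant-factor loss per layer would change the exponent of the recourse. The efficient version must therefore lose only $1+\varepsilon$ per layer on opening costs, although it knows distances only up to a large constant. We achieve this with a hashing-based primal-dual algorithm, whose dual values also identify the outliers.

## 2. Our Lower Bounds

### 2.1. The Instance

Let $h=\lfloor\gamma\rfloor$, and let $B\ge2$ and $H\ge1$ be integer constants chosen later. Define
$$\eta=\frac{h+1-\gamma}{2\gamma},\qquad \theta=\frac{\eta}{2B(H+1)},\qquad \Lambda=\max\left\{4B,\frac{8(h+1)}{\theta}\right\}.$$
Note that $\gamma(1+\eta)<h+1$.

Consider the complete $B$-ary tree of height $H$. Its nodes are the strings $v=(z_1,\dots,z_e)$ over $\{0,\dots,B-1\}$ with $0\le e\le H$. Let
$$\mathrm{pos}(v)=\sum_{q=1}^{e}z_q\Lambda^{H-q+1},\qquad \lambda(v)=\Lambda^{H-e}.$$
Each leaf $y$ has a facility of cost 1 at $\mathrm{pos}(y)\in\mathbb R$. This facility is *below* $v$ if $v$ is a prefix of $y$. A *group of size $S$ at $v$* consists of $S$ clients at the point $\mathrm{pos}(v)-1$, each of demand $\theta/(S\lambda(v))$.

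**Lemma 2.1.** Suppose that $D$ consists of groups, or parts of groups, at distinct nodes of one root-to-leaf path. Then every $\gamma$-approximate solution has the following properties.

(a) It opens at most $h$ facilities.

(b) If a group at $v$ is fully present, then more than $3/4$ of its clients are served below $v$.

*Proof.* A facility below $v$ is within distance $1+2(B-1)\lambda(v)\le2B\lambda(v)$ of a group at $v$. Opening only the leaf of the path therefore costs at most $1+(H+1)\cdot2B\theta=1+\eta$. So a $\gamma$-approximate solution costs less than $h+1$, which gives (a).

A leaf not below $v=(z_1,\dots,z_e)$ first differs from $v$ in some digit $q\le e$. Its distance from a group at $v$ is at least
$$\Lambda^{H-q+1}-2B\Lambda^{H-q}\ge\Lambda\lambda(v)/2.$$
If the group has size $S$, each client served by such a leaf pays at least $\theta\Lambda/(2S)\ge4(h+1)/S$. Fewer than $S/4$ clients can do so. $\square$

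### 2.2. Amortized Recourse

The next lemma gives the lower bound of Theorem 1.1.

**Lemma 2.2.** Fix $\beta\in(0,1]$, and let $n$ and $W$ be sufficiently large. There is an update sequence, with at most $n$ clients at a time and demands within a factor $W$ of each other, for which the following holds. Any algorithm whose solution is $\gamma$-approximate with probability at least $\beta$ after each update has expected amortized recourse $\Omega(\min\{n,W\}^{1/h})$.

*Proof.* Set $H=h$, $B=\lceil2h/\beta\rceil$ and $R=\lfloor\min\{(n/2)^{1/h},W^{1/h}/\Lambda\}\rfloor\ge2$. A *visit* to a node $v$ of height $g$ has three steps.

1. Insert a group of size $R^g$ at $v$.
2. If $g\ge1$, perform $R$ *rounds*. Each round visits every child of $v$ once.
3. Delete the group.

The sequence is one visit to the root, so Lemma 2.1 applies throughout. At most $2R^h\le n$ clients are present at a time, and the demands differ by a factor of at most $(R\Lambda)^h\le W$. Let $P=(RB)^h$. There are $P/(RB)^g$ visits at height $g$, so the number of updates is $\sum_g2P/B^g\le4P$.

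A *checkpoint* is the moment after an insertion at a leaf has been processed. It is *good* if the solution is then $\gamma$-approximate. A visit to $v$ *captures* if, at some checkpoint during it, more than $3/4$ of the group at the parent of $v$ is served below $v$.

Consider a good checkpoint, and let $v_0,\dots,v_h$ be the current path from the leaf to the root. Let $o_g$ be the number of open facilities below $v_g$. Lemma 2.1 gives
$$1\le o_0\le o_1\le\dots\le o_h\le h.$$
Hence $o_g=o_{g+1}$ for some $g<h$, which means that every open facility below $v_{g+1}$ is below $v_g$. By Lemma 2.1(b), the current visit to $v_g$ captures.

Let $x$ be the fraction of checkpoints that are good, and $x_g$ the fraction of visits at height $g$ that capture. All visits at one height contain equally many checkpoints, so $\sum_{g<h}x_g\ge x$. Fix $g$ with $x_g\ge x/h$.

Distinct children have disjoint sets of facilities below them. Between two captures in the same round, at least half of the parent's group is therefore reassigned. So a round containing $t$ capturing visits of height $g$ incurs at least $(t-1)R^{g+1}/2$ reassignments. Summing over these rounds, the total recourse is at least
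$$\left(x_g-\frac1B\right)^{+}\cdot\frac{P}{(RB)^g}\cdot\frac{R^{g+1}}2\ \ge\ \left(\frac xh-\frac1B\right)\cdot\frac{PR}{2B^h},$$
where $y^+=\max\{y,0\}$. Since $\mathbb E[x]\ge\beta$ and $1/B\le\beta/(2h)$, the expected amortized recourse is at least $\beta R/(16hB^h)$. $\square$

The sequence ends with $D=\emptyset$ and can be repeated, so an additive start-up allowance does not help. The bound also covers algorithms that are $\gamma$-approximate only in expectation. By Markov's inequality, these are $\gamma'$-approximate with constant probability for any fixed $\gamma'\in(\gamma,h+1)$.

### 2.3. Worst-Case Recourse

Set $B=h+1$ and $H=2^{h+1}$. Suppose that an algorithm is always $\gamma$-approximate and makes at most $R$ reassignments per update, for an integer $R\ge1$.

The adversary keeps a *current node*, initially the root. To *start a group*, it moves to a child of the current node that has no open facility below it, and begins inserting a group there. Such a child exists by Lemma 2.1(a). All groups lie at distinct nodes of one path, so Lemma 2.1 continues to apply, even if some groups are left unfinished.

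Let $T_0=0$ and $T_1=1$. For $g\ge2$, define
$$L_g=R\,T_{g-2},\qquad S_g=2\big((h+1)L_g+R\big),\qquad T_g=S_g+T_{g-1}+T_{g-2}.$$
By induction, $T_g=O(R^{\lfloor g/2\rfloor})$ for $g\le h+1$.

**Lemma 2.3.** For $1\le g\le h+1$, the adversary has a strategy FORCE$(g)$ that can be run whenever the current node has height at least $2^g$. It makes at most $T_g$ insertions and starts at most $2^g$ groups. It begins by starting a group at some node $v$, and ends with at least $g$ open facilities below $v$.

*Proof.* Let FORCE$(0)$ do nothing. FORCE$(1)$ inserts a group of size 1, which suffices by Lemma 2.1(b).

For $g\ge2$, start a group $G$ of size $S_g$ at a node $v$, and insert all of it. Call a facility below $v$ *loaded* if it serves more than $L_g$ clients of $G$. Now run FORCE$(g-1)$. Before it begins, and after each of its insertions, check whether two facilities are loaded. If so, abandon FORCE$(g-1)$ and run FORCE$(g-2)$ from the current node. In total this makes at most $T_g$ insertions and starts at most $1+2^{g-1}+2^{g-2}\le2^g$ groups.

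*Case 1: some check finds two loaded facilities.* At most $RT_{g-2}=L_g$ reassignments occur afterwards, so both remain open. This suffices if $g=2$. If $g>2$, FORCE$(g-2)$ begins at a descendant of $v$ that has neither of them below it, because both are open at that time. It thus supplies $g-2$ further open facilities below $v$.

*Case 2: no check finds two loaded facilities.* At each check, more than $3S_g/4$ clients of $G$ are served below $v$, and the unloaded facilities there serve at most $hL_g$ of them. So exactly one facility is loaded, and it serves more than $3S_g/4-hL_g\ge L_g+R$ clients of $G$. It is therefore still loaded at the next check.

Hence one facility $i$ is loaded from the first check to the last. Since $i$ is open at the first check, it is not below the child of $v$ at which FORCE$(g-1)$ begins. That strategy runs to completion and supplies $g-1$ further open facilities below $v$. $\square$

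If $T_{h+1}\le n$, then FORCE$(h+1)$ contradicts Lemma 2.1(a). Hence $n=O(R^{\lfloor(h+1)/2\rfloor})$. Since $\lfloor(h+1)/2\rfloor=\lfloor(\gamma+1)/2\rfloor$, this proves the lower bound of Theorem 1.2. All group sizes lie in $[1,n]$, so the demands are within a factor $O(n)$ of each other.

## 3. Our Dynamic Algorithm

The algorithm has $k$ *layers* and uses a static subroutine CORE$(X,s)$. Given a client set $X$ and an integer $s\ge0$, this subroutine returns a *block* $(Y,\sigma)$. Here $Y\subseteq X$ satisfies $|X\setminus Y|\le Ks$ for a fixed integer $K\ge1$, and $\sigma$ is a solution for $Y$. We give two implementations below. Define
$$R=\max\{\lceil n^{1/k}\rceil,\,6K+1\},\qquad M=(6K+1)R\le R^2,\qquad p_\ell=R^{\ell-1}.$$
Let $s_1=0$, and let $s_\ell=6p_\ell$ for $\ell\ge2$.

### 3.1. Handling an Update

Each layer $\ell\in\{1,\dots,k\}$ has a *current* block $(Y_\ell,\sigma_\ell)$, initially empty. Blocks are never edited, so they may contain deleted clients.

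> **Algorithm 1:** REBUILD$(t)$, run after the $t$-th update
>
> For $\ell=k,k-1,\dots,1$, if $p_\ell$ divides $t$:
> 1. Set $X\leftarrow D\setminus(Y_{\ell+1}\cup\dots\cup Y_k)$.
> 2. *Retire* the current block of layer $\ell$, and set $(Y_\ell,\sigma_\ell)\leftarrow$ CORE$(X,s_\ell)$.

Whenever a layer is rebuilt, so are all lower layers. Layer 1 is rebuilt after every update and leaves nobody out. Thus each client of $D$ lies in exactly one current block.

**Observation 3.1.** At each rebuild of layer $\ell$, we have $|X|\le Mp_\ell$.

*Proof.* If $\ell=k$, then $|X|\le n\le Rp_k$. Otherwise, each client of $X$ was left out at the last rebuild of layer $\ell+1$ or was inserted since, where time 0 counts as a rebuild. There are at most $6Kp_{\ell+1}+p_{\ell+1}=Mp_\ell$ such clients. $\square$

Each client of $D$ *follows* one block containing it, and is assigned as in that block. We open exactly the facilities that serve a client. There are two variants.

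- **Eager.** Every client always follows its current block.
- **Lazy.** A new client follows its current block. A client keeps following a block when that block is retired. After each call to REBUILD, for each layer, we take $M$ followers of that layer's retired blocks (or all, if there are fewer) and switch them to their current blocks.

A block is *active* if it is current or has a follower. Let $q=k$ for the eager variant and $q=2k-1$ for the lazy variant.

**Lemma 3.2.** The recourse is $O(kM)$, amortized for the eager variant and in the worst case for the lazy variant. After each update has been processed, the following hold.

(a) At most $q$ blocks are active, and at most two in each layer.

(b) Each active block of layer $\ell$ was built at most $2(p_\ell-1)$ updates ago.

(c) The maintained solution costs at most the sum of the costs of the active blocks.

*Proof.* The eager variant reassigns only clients of newly built blocks. By Observation 3.1, layer $\ell$ contributes at most $Mp_\ell$ of these every $p_\ell$ updates. The lazy variant reassigns at most $kM$ clients per update. In both variants, a reassignment opens or closes at most two facilities, and the update itself opens or closes at most one.

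For the eager variant, (a) and (b) are immediate. In the lazy variant, a block of layer $\ell$ built at time $t$ is retired at time $t+p_\ell$. It then has at most $Mp_\ell$ followers and gains no more. By induction on $t$, all earlier blocks of the layer have no followers by then. So this block has none once update $t+2p_\ell-1$ has been processed. In particular, no retired block of layer 1 is active. This gives (a) and (b).

Finally, every opening cost and connection cost of the maintained solution appears in some active block, which gives (c). $\square$

### 3.2. Analysis: Proofs of Theorems 1.1 and 1.2

Let CORE$(X,s)$ choose, by exhaustive search, a set $Y\subseteq X$ that minimizes $\mathrm{Opt}(Y)$ subject to $|X\setminus Y|\le s$. It returns $Y$ with an optimal solution. Thus $K=1$ and $M=O(n^{1/k})$.

Consider an active block $(Y,\sigma)$ of layer $\ell$, built from $X$. By Lemma 3.2(b), $|X\setminus D|\le2(p_\ell-1)\le s_\ell$. So $X\cap D$ was a candidate for $Y$, and
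$$\mathrm{cost}(\sigma)=\mathrm{Opt}(Y)\le\mathrm{Opt}(X\cap D)\le\mathrm{Opt}(D).$$
By Lemma 3.2, the algorithm is $q$-approximate with recourse $O(kn^{1/k})$. Use the eager variant with $k=\lfloor\gamma\rfloor$, or the lazy variant with $k=\lfloor(\gamma+1)/2\rfloor$. In both cases $q\le\gamma$. Together with Section 2, this proves Theorems 1.1 and 1.2. $\square$

### 3.3. Two Subroutines in High-Dimensional Euclidean Spaces

Let $N=m+n$. After scaling, all opening costs, demands and client–facility distances lie in $[1,\Delta]$, where $\Delta=\mathrm{poly}(N)$. Fix a constant $\varepsilon\in(0,1/4]$ and a sufficiently large constant $c$, and set $b=30c$. For a client set $A$ and a nonempty set $O\subseteq F$, write
$$w(A)=\sum_{j\in A}w_j,\qquad f(O)=\sum_{i\in O}f_i,\qquad \mathrm{conn}(A,O)=\sum_{j\in A}w_j\,\mathrm{dist}(j,O).$$

A *priced solution* for $X$ is a solution $\sigma$ together with a price $a_j\ge0$ for each $j\in X$. Writing $a(A)=\sum_{j\in A}w_ja_j$, we require three properties.

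- **(P1)** $\mathrm{cost}(\sigma)\le a(X)$.
- **(P2)** $a(A)\le(1+\varepsilon)^3f_i+b\cdot\mathrm{conn}(A,\{i\})$ for all $i\in F$ and $A\subseteq X$.
- **(P3)** $a_j\le b\,(a_{j'}+\mathrm{dist}(j,j'))$ for all $j,j'\in X$.

The next two lemmas are proved in Sections A and B.

**Lemma 3.3.** After preprocessing $F$ in time $\mathrm{poly}(d)\cdot m\cdot N^{O(1/c^2)}$, we can compute whp a priced solution for any adaptively chosen set $X$ of at most $n$ clients, in time $\mathrm{poly}(d)\cdot|X|\cdot N^{O(1/c^2)}$.

**Lemma 3.4.** CORE$(X,s)$ can be implemented with $K=O(\log^2N)$ by computing at most $K+1$ priced solutions for subsets of $X$. For every set $Z$ of at most $s$ clients and every nonempty $O\subseteq F$, the returned block satisfies
$$(1-\varepsilon)\,\mathrm{cost}(\sigma)\le(1+\varepsilon)^3f(O)+b\cdot\mathrm{conn}(Y\setminus Z,O).$$

### 3.4. Analysis: Proof of Theorem 1.3

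Use the eager variant for part 1 and the lazy variant for part 2, with CORE from Lemma 3.4. Since $\gamma$ is not an integer, $\gamma-2<q<\gamma$. Set $c=q/120$, so that $4b=q$. Choose $\varepsilon$ small enough that $q(1+\varepsilon)^3\le(1-\varepsilon)\gamma$.

**Approximation ratio.** Assume $D\ne\emptyset$, and let $O$ be the facilities opened by an optimal solution for $D$. For an active block $(Y,\sigma)$ of layer $\ell$, let $Z$ consist of $Y\setminus D$ and all clients of active blocks in layers at most $\ell-2$. By Observation 3.1 and Lemma 3.2,
$$|Z|\le2(p_\ell-1)+\sum_{\ell'\le\ell-2}2Mp_{\ell'}\le s_\ell.$$
The last step holds because the sum is empty for $\ell\le2$, and is otherwise at most $4R^2p_{\ell-2}=4p_\ell$.

Each set $Y\setminus Z$ is contained in $D$. If the lowest active block containing a client is in layer $\ell_0$, then that client can lie in $Y\setminus Z$ only for blocks of layers $\ell_0$ and $\ell_0+1$. There are at most four such blocks. Summing Lemma 3.4 over the active blocks, the maintained solution costs at most
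$$\frac{q(1+\varepsilon)^3f(O)+4b\cdot\mathrm{conn}(D,O)}{1-\varepsilon}\le\gamma\cdot\mathrm{Opt}(D).$$

**Recourse and update time.** We have $M=\tilde O(n^{1/k})$, so Lemma 3.2 gives the recourse bounds. For each layer, we store the clients left out at its last rebuild and those inserted since. The set $X$ for layer $\ell$ can then be listed in time $\tilde O(Mp_\ell)$. By Lemmas 3.3 and 3.4, rebuilding layer $\ell$ takes time $\mathrm{poly}(d)\cdot Mp_\ell\cdot N^{O(1/c^2)}$, and this happens once every $p_\ell$ updates. Since $c=\Theta(\gamma)$, the time bound follows. A union bound over the calls to Lemma 3.3 completes the proof. $\square$

## 4. Discussion and Open Problems

Opening costs and demands behave very differently in dynamic facility location. The former allow logarithmic recourse, while the latter force polynomial recourse at every constant ratio, with the exponents determined here.

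Three questions remain.

1. Is $\tilde\Theta(W^{1/\lfloor\gamma\rfloor})$ the optimal amortized recourse when the demands lie in $[1,W]$ and $W\ll n$?
2. Can the factor $(m+n)^{O(1/\gamma^2)}$ in the update time be made additive? This would determine the time exponent exactly for large non-integer $\gamma$.
3. Can the lazy variant be implemented with the same bound on its worst-case update time?

## A. Computing Priced Solutions: Proof of Lemma 3.3

We run the algorithm of Jain & Vazirani (2001) in geometric rounds, as do Blelloch & Tangwongsan (2010). Speeding it up by near-neighbor search goes back to Goel et al. (2001), and the hubs below follow Har-Peled et al. (2013). The point of our version is that the factor $c$ stays off the opening cost in (P2).

### A.1. Preliminaries

We use two known results. In both, $c$ is a sufficiently large constant.

**Theorem A.1** (Bateni et al., 2024). *A set of at most $N$ points in $\mathbb R^d$ can be preprocessed for $c$-approximate nearest-neighbor queries, using $\mathrm{poly}(d)\cdot N^{O(1/c^2)}$ time per point and per query, provided all query distances lie in $[1,\mathrm{poly}(N)]$. The answers are correct whp, even for adaptive queries.*

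**Theorem A.2** (Andoni & Indyk, 2006, after concatenation). *For every $r>0$, there is a random hash function on $\mathbb R^d$ that can be sampled and evaluated in $\mathrm{poly}(d)\cdot N^{o(1)}$ time, with the following property. Points at distance at most $r$ collide with probability at least $\pi=N^{-O(1/c^2)}$, and points at distance more than $cr/2$ collide with probability at most $N^{-3}$.*

During preprocessing, we split $F$ into $O(\log N)$ classes, in each of which the opening costs differ by a factor of at most $1+\varepsilon$. We apply Theorem A.1 to each class. All other random choices are made after $X$ is given, so an adaptive choice of $X$ does not affect them.

**Hubs.** The *scales* are $1,2,4,\dots,r_{\max}$, where $r_{\max}$ is the least power of two that is at least $2\Delta$. For each scale $r$, hash $X$ with $O(\pi^{-1}\log N)$ independent functions from Theorem A.2. Keep a bucket if all its clients are within $cr/2$ of its first client.

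Let $\mathcal H_r$ consist of all singletons and all buckets kept at scales at most $r$. Add $X$ itself to $\mathcal H_{r_{\max}}$. We call these sets *hubs*. Each hub of $\mathcal H_r$ has diameter at most $cr$, and each client lies in at most $\psi=N^{O(1/c^2)}$ hubs.

Fix two clients within distance $r$ and one hash function of scale $r$. With probability at least $\pi-1/N\ge\pi/2$, the two collide and no pair farther apart than $cr/2$ collides. Their bucket is then kept. So whp, for every scale $r$, any two clients within distance $r$ share a hub of $\mathcal H_r$.

**Proxies.** For each client $u\in X$ and each cost class, create a *proxy* $v$ *based at* $u$. Let $\phi(v)$ be a $c$-approximate nearest neighbor of $u$ in that class. For $j\in X$, let $\delta(v,j)$ be the least scale $r$ such that

- $\mathrm{dist}(u,\phi(v))\le cr$, and
- $u$ and $j$ share a hub of $\mathcal H_r$.

Both conditions are monotone in $r$ and hold at $r_{\max}$.

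**Claim A.3.**

(a) $\mathrm{dist}(\phi(v),j)\le2c\,\delta(v,j)$ for all $v,j$.

(b) For each $i\in F$, some proxy $v$ has $f_{\phi(v)}\le(1+\varepsilon)f_i$ and $\delta(v,j)\le4\,\mathrm{dist}(i,j)$ for all $j\in X$.

(c) $\delta(v,j)\le2\big(c\,\delta(v,j')+\mathrm{dist}(j,j')\big)$ for all $v,j,j'$.

*Proof.* For (a), both $\phi(v)$ and $j$ are within $c\,\delta(v,j)$ of the base of $v$.

For (b), let $u$ be the client of $X$ nearest to $i$, and let $v$ be its proxy for the class of $i$. Then $\mathrm{dist}(u,\phi(v))\le c\,\mathrm{dist}(i,j)$ and $\mathrm{dist}(u,j)\le2\,\mathrm{dist}(i,j)$. So the least scale that is at least $2\,\mathrm{dist}(i,j)$ satisfies both conditions.

For (c), let $x=c\,\delta(v,j')+\mathrm{dist}(j,j')$. The claim is trivial if $x>r_{\max}$. Otherwise, $x\ge\delta(v,j')$ and the base of $v$ is within $x$ of $j$. So the least scale that is at least $x$ satisfies both conditions. $\square$

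### A.2. The Algorithm

Let $g_v=f_{\phi(v)}/(6c)$. Initially all clients are *unfrozen*. We run rounds $t=1,\,1+\varepsilon,\,(1+\varepsilon)^2,\dots$ until all clients are frozen. Round $t$ has four steps.

1. Set $\alpha_j\leftarrow t$ for each unfrozen client $j$.
2. For each proxy $v$, let $P_v=\sum_{j\in X}w_j(\alpha_j-\delta(v,j))^+$. Compute an estimate $\hat P_v\in[P_v/(1+\varepsilon),P_v]$.
3. If $\hat P_v\ge g_v$ for the first time, declare $v$ *tight* from now on and set $t_v\leftarrow t$.
4. Freeze each unfrozen $j$ that has $\delta(v,j)\le t$ for some tight $v$. Record one such $v$ as the *witness* of $j$.

In a round $t\ge r_{\max}+\Delta$, a single unfrozen client makes every proxy tight, and all clients freeze. So there are $O(\log N)$ rounds.

From now on $\alpha_j$ denotes the final value, and we set $a_j=6c\,\alpha_j$. The *support* of a tight proxy $v$ is
$$U_v=\{j\in X:\delta(v,j)<\alpha_j\le t_v\}.$$
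Every client that contributes to $P_v$ in round $t_v$ is frozen by the end of that round. Hence
$$\sum_{j\in U_v}w_j(\alpha_j-\delta(v,j))\ge g_v>0.\tag{1}$$

Select a maximal family of tight proxies with pairwise disjoint supports. For each selected $v$, open $\phi(v)$ and assign $U_v$ to it. For each remaining client $j$ with witness $v$, maximality gives a selected $v'$ with $U_{v'}\cap U_v\ne\emptyset$, possibly $v'=v$. Assign $j$ to $\phi(v')$.

### A.3. Correctness

**Proof of (P1).** For a selected $v$, Equation (1) and Claim A.3(a) give
$$f_{\phi(v)}+\sum_{j\in U_v}w_j\,\mathrm{dist}(\phi(v),j)\le\sum_{j\in U_v}w_j\big(6c(\alpha_j-\delta(v,j))+2c\,\delta(v,j)\big)\le a(U_v).$$
For a remaining client $j$, take $v,v'$ as above and $j'\in U_v\cap U_{v'}$. Both $\delta(v,j')$ and $\delta(v',j')$ are less than $\alpha_{j'}\le t_v\le\alpha_j$, and $\delta(v,j)\le\alpha_j$. Applying Claim A.3(a) along the path $j,\phi(v),j',\phi(v')$ gives $\mathrm{dist}(\phi(v'),j)\le6c\,\alpha_j=a_j$. Summing these bounds proves (P1).

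**Proof of (P2).** Every tight proxy $v$ and every client $j$ satisfy
$$\alpha_j\le\max\{t_v,\ (1+\varepsilon)\delta(v,j)\}.\tag{2}$$
Indeed, if $\alpha_j>t_v$, then $j$ was not frozen in round $\alpha_j/(1+\varepsilon)\ge t_v$, and so $\delta(v,j)>\alpha_j/(1+\varepsilon)$.

Given $i$, take $v$ from Claim A.3(b). Let $t$ be the last round at whose end $v$ is not tight. This round exists because $P_v=0$ in the first round. Each client $j$ has either $\alpha_j/(1+\varepsilon)\le\min\{\alpha_j,t\}$ or $\alpha_j/(1+\varepsilon)\le\delta(v,j)$. This is trivial if $v$ never becomes tight, and otherwise follows from (2) with $t_v=(1+\varepsilon)t$. Therefore
$$\sum_{j\in X}w_j\Big(\frac{\alpha_j}{1+\varepsilon}-\delta(v,j)\Big)^+\le\sum_{j\in X}w_j\big(\min\{\alpha_j,t\}-\delta(v,j)\big)^+\le(1+\varepsilon)g_v,$$
since the middle sum is $P_v$ in round $t$. For $A\subseteq X$, it follows that
$$a(A)\le6c(1+\varepsilon)\Big((1+\varepsilon)g_v+\sum_{j\in A}w_j\delta(v,j)\Big)\le(1+\varepsilon)^3f_i+24c(1+\varepsilon)\,\mathrm{conn}(A,\{i\}).$$
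As $24c(1+\varepsilon)\le b$, this proves (P2).

**Proof of (P3).** Let $v$ be the witness of $j'$, so that $t_v\le\alpha_{j'}$ and $\delta(v,j')\le\alpha_{j'}$. Equation (2) and Claim A.3(c) give $\alpha_j\le2(1+\varepsilon)(c\,\alpha_{j'}+\mathrm{dist}(j,j'))$. Thus $a_j\le3c\,a_{j'}+15c\,\mathrm{dist}(j,j')$, which implies (P3).

### A.4. Running Time

There are $O(|X|\log N)$ proxies. Building them and the hubs takes time $\mathrm{poly}(d)\cdot|X|\cdot N^{O(1/c^2)}$.

For a proxy $v$ and a scale $r$, the set $\{j:\delta(v,j)\le r\}$ is either empty or the union of the hubs of $\mathcal H_r$ containing the base of $v$. Let $X_\alpha$ be the set of clients whose current value is $\alpha$, and call a nonempty intersection of a hub with some $X_\alpha$ a *piece*. The pieces have total size at most $\psi|X|$.

**Estimating $P_v$.** We have
$$P_v=\sum_\alpha\int_0^\alpha w\big(\{j\in X_\alpha:\delta(v,j)\le x\}\big)\,dx.$$
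The integrands change only at scales. So $P_v$ is a nonnegative combination of the weights of $O(\log^2N)$ sets, each a union of at most $\psi$ pieces.

We estimate these weights by the method of Cohen (1997). Each client $j$ draws an exponential variable of rate $w_j$, and each piece records its minimum. The minimum over a nonempty union $A$ of pieces is exponential with rate $w(A)$, and is found from the piece minima. Averaging $O(\varepsilon^{-2}\log N)$ independent repetitions gives $1/w(A)$ within a factor $1\pm\varepsilon/3$ whp. Dividing $1-\varepsilon/3$ by this average gives a value in $[w(A)/(1+\varepsilon),w(A)]$. We use fresh variables in each round.

**Freezing.** Each tight proxy marks the at most $\psi$ hubs whose union is $\{j:\delta(v,j)\le t\}$. Each unfrozen client then inspects its own hubs.

**Selecting proxies.** Each support is a union of $O(\psi\log N)$ pieces. Scan the tight proxies, and select $v$ if none of its pieces is labelled. On selecting $v$, label with $v$ every piece that contains a client of $U_v$. A rejected proxy reads its $v'$ from a label. Since the selected supports are disjoint, each piece is enumerated at most once, and each client labels its pieces at most once.

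These three tasks take $\tilde O(\psi|X|)$ time in total, which completes the proof of Lemma 3.3. $\square$

## B. Finding the Outliers: Proof of Lemma 3.4

Start with $X_0=X$. In iteration $\tau=0,1,\dots$, compute a priced solution $(\sigma^\tau,a^\tau)$ for $X_\tau$. Let $Z_\tau$ be the $\min\{s,|X_\tau|\}$ clients with the largest values of $w_ja^\tau_j$.

- If $a^\tau(Z_\tau)\le\varepsilon\,a^\tau(X_\tau)$, return $(Y,\sigma)=(X_\tau,\sigma^\tau)$.
- Otherwise the iteration *fails*, and we continue with $X_{\tau+1}=X_\tau\setminus Z_\tau$.

Let $a$ denote the final prices. If $|Z|\le s$, then $a(Y\cap Z)\le\varepsilon\,a(Y)$, so (P1) gives $(1-\varepsilon)\,\mathrm{cost}(\sigma)\le a(Y\setminus Z)$. Partition $Y\setminus Z$ by nearest facility in $O$, and apply (P2) to each part. This yields the inequality of the lemma.

It remains to show that $O(\log^2N)$ iterations fail. The following claim is a version of the summability of cost shares (Roughgarden & Sundararajan, 2007).

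**Claim B.1.** Let $\Gamma=b(b+1)(1+\ln(n\Delta))+b$. For every $\tau_0$, the sum of $a^\tau(Z_\tau)$ over failed iterations $\tau\ge\tau_0$ is at most $\Gamma\cdot\mathrm{Opt}(X_{\tau_0})$.

*Proof.* Take an optimal solution for $X_{\tau_0}$, an open facility $i$, and the set $A$ of clients it serves. Let $\kappa=f_i+\mathrm{conn}(A,\{i\})$ and $A_\tau=A\cap X_\tau$. If $A_\tau\ne\emptyset$, then (P2) gives
$$\sum_{j\in A_\tau}w_j\big(a_j^\tau+\mathrm{dist}(i,j)\big)\le(b+1)\kappa.$$
So some $j'\in A_\tau$ has $a^\tau_{j'}+\mathrm{dist}(i,j')\le(b+1)\kappa/w(A_\tau)$. By (P3) and the triangle inequality, every $j\in A_\tau$ satisfies
$$a^\tau_j\le\frac{b(b+1)\kappa}{w(A_\tau)}+b\,\mathrm{dist}(i,j).$$
The sets $Z_\tau\cap A=A_\tau\setminus A_{\tau+1}$ are disjoint. Summing over failed iterations $\tau\ge\tau_0$ with $A_\tau\neq\emptyset$, we get
$$\sum_\tau a^\tau(Z_\tau\cap A)\le b(b+1)\kappa\sum_\tau\frac{w(A_\tau)-w(A_{\tau+1})}{w(A_\tau)}+b\kappa.$$
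Each fraction is at most $\ln(w(A_\tau)/w(A_{\tau+1}))$, except for at most one with $A_{\tau+1}=\emptyset$, which equals 1. Nonempty sets have weight in $[1,n\Delta]$, so the right-hand side is at most $\Gamma\kappa$. Summing over the open facilities proves the claim. $\square$

By (P1), a failed iteration has $a^\tau(Z_\tau)>\varepsilon\cdot\mathrm{Opt}(X_\tau)$. By Claim B.1, at most $2\Gamma/\varepsilon$ failed iterations $\tau\ge\tau_0$ can therefore have $\mathrm{Opt}(X_\tau)\ge\mathrm{Opt}(X_{\tau_0})/2$.

In every failed iteration $X_\tau\neq\emptyset$, so $1\le\mathrm{Opt}(X_\tau)\le\Delta+n\Delta^2$. The optimum can thus halve only $O(\log N)$ times, and at most $K=O(\log^2N)$ iterations fail. Each removes at most $s$ clients, so $|X\setminus Y|\le Ks$. $\square$
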